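\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,mathrsfs}
\usepackage[margin=2.5cm]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{Def}{Definition}[section]
\newtheorem{Lemma}[Def]{Lemma}
\newtheorem{theorem}[Def]{Theorem}
\newtheorem{Prop}[Def]{Proposition}
\newtheorem{Cor}[Def]{Corollary}
\newtheorem{Model}[Def]{Model}
\newtheorem{Ass}[Def]{Assumption}
\newtheorem{Prob}[Def]{Control task}

\newcommand{\R}{\mathbb R}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\Pot}{\mathbb V}
\newcommand{\cB}{\mathbb B}
\newcommand{\Xeq}{x_{\mathrm{des}}}
\newcommand{\dt}{\Delta t}
\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\fw}{\mathfrak w}
\newcommand{\fl}{\mathfrak l}
\newcommand{\Lin}{\mathscr L}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\diag}{diag}
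\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\re}{Re}

\title{Instantaneous control of underactuated interacting particle systems: periodic step sizes and optimal local convergence rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Instantaneous rolling horizon control (IRHC) takes one gradient step on a cost predicted one time step ahead. It is known to steer fully actuated Cucker--Smale-type systems to a prescribed configuration. We consider underactuated systems with finitely many inputs and an isometric control operator. For these systems, all constant parameters in the port-Hamiltonian range can fail. We show that periodic positive gradient step sizes remove the obstruction. For a suitable fixed cost and sufficiently small time steps, IRHC converges locally at any prescribed positive rate below the best rate that state feedback can give the linearized system. The result holds for finitely many particles and on the mean-field level. For finitely many particles, we also determine the supremum of the rates of the limiting continuous-time linearization when the damping gain is constant and the position gain is periodic. For generic leader--follower systems with at least three particles, it equals half the mean alignment strength plus the contribution of the leaders' damping, whatever the potential. We do not bound the size of the required gains.
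\end{abstract}

\section{Introduction}

In the Cucker--Smale model \cite{CS}, particles adjust their velocities to those of their neighbors. With an additional binary potential, the model becomes a damped mechanical system in port-Hamiltonian form \cite{JT}. In many applications only a few inputs are available, and the group is too large for repeated optimization over long horizons. Instantaneous control \cite{Hinze} is attractive in this situation because it looks only one time step ahead. In \cite{BPTTR}, it was used in simulations to guide a crowd with a few agents.

Happ, Jacob and Totzeck \cite{HJT1} showed that \textit{instantaneous rolling horizon control} (IRHC) yields a port-Hamiltonian closed loop if the gradient step is not too large. They proved convergence of velocities and forces and, for a surjective control operator, convergence to the target configuration. In \cite{HJT2}, they computed the decay rates of the center of mass and compared IRHC with \textit{interconnection and damping assignment passivity-based control} (IDA-PBC) \cite{IDA}. They also pointed to the need for decay rates and a rigorous tuning strategy for the nonlinear dynamics. Their convergence theorems for the whole configuration require an actuator on every particle. This leaves open which configurations the method can stabilize with few inputs, and how fast.

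In the present work, we answer both questions near the target, for finitely many inputs and an isometric control operator. Constant parameters in the port-Hamiltonian range fail as soon as the potential has negative curvature in an unactuated direction. However, the algorithm in \cite[Algorithm 3.2]{HJT1} allows the gradient step size to change from step to step. Our main result, Theorem \ref{thm:main}, shows that this single scalar is as effective as full state feedback. If some state feedback stabilizes the linearization at a rate larger than $\alpha>0$, then IRHC with a suitable fixed cost, a small time step and periodic step sizes converges locally at rate $\alpha$. All step sizes lie in the port-Hamiltonian range, and each of them may be destabilizing when used alone. The theorem also applies on the mean-field level, where it gives schedules that do not depend on the number of particles. Theorem \ref{thm:trace} determines the optimal rate of the finite-dimensional linearization when the damping gain is kept constant.

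Stabilization by time-varying gains is the subject of Brockett's problem \cite{Brockett}; see \cite{Leonov,MA,AAW}, and \cite{Sun} for diagonal gains. There the entries of the gain can be chosen separately and with either sign. Here one positive number multiplies all inputs. This restriction rules out stabilization for some controllable and observable systems, and our proof depends on the symmetry of the interactions. Rates governed by a trace are familiar from vibrational control \cite{Meerkov}, and the transfer of damping between modes by a periodic stiffness is known as parametric anti-resonance \cite{Dohnal}. We use the method of Lie saturation \cite{Jurdjevic} and two ideas from quantum optics, namely squeezing by frequency jumps \cite{JA} and the amplification of couplings by squeezing \cite{Arenz}. We also use the actuated coordinates as a memory, in the spirit of generalized sampled-data hold functions \cite{Kabamba}.

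Section \ref{sec:class} fixes the system class and the control task. Section \ref{sec:IRHC} describes the scheduled algorithm and states the results. The two theorems are proved in Section \ref{sec:proofs}, and Section \ref{sec:examples} contains two explicit examples.

\section{System class and problem formulation}\label{sec:class}

As in \cite{HJT1,HJT2}, we consider systems of the form
\begin{equation}\label{eq:sys}
\dot x=v,\qquad \dot v=-\Psi(x)v-\nabla\Pot(x)+\cB u .
\end{equation}
The following assumption is in force throughout.

\begin{Ass}\label{ass}
The real Banach space $X$ is continuously embedded in a Hilbert space $E$. The maps $\nabla\Pot\colon X\to X$ and $\Psi\colon X\to\Lin(X)$ are continuously differentiable and continuous, respectively. The operators $\Psi(x)$ and $\nabla^2\Pot(x)$ are symmetric for the inner product of $E$. The control space $U\neq\{0\}$ is a finite-dimensional Hilbert space, and the linear map $\cB\colon U\to X$ satisfies $\cB^*\cB=I$.
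\end{Ass}

States are measured in the norm of $X$, and adjoints refer to $E$. For an injective control operator, $\cB^*\cB=I$ is achieved by equipping $U$ with the inner product $\langle\cB u,\cB u'\rangle$. This fixes the metric of the gradient step and places no restriction on the actuated subspace $\ran\cB$. We denote the projection onto this subspace by $P\coloneqq\cB\cB^*$.

\begin{Model}[Cucker--Smale model with leaders]\label{mod:leaders}
Let $X=E=(\R^d)^N$ with $\langle v,w\rangle=\frac1N\sum_i v_i\cdot w_i$. For $\psi\in C(\R_+;\R_+)$ and an even potential $\mathcal V\in C^2(\R^d)$, set
\[
(\Psi(x)v)_i=\frac1N\sum_{j=1}^N\psi(|x_i-x_j|)(v_i-v_j),\qquad
(\nabla\Pot(x))_i=\frac1N\sum_{j=1}^N\nabla\mathcal V(x_i-x_j).
\]
The first $N_0$ particles are actuated. Thus $U\subseteq E$ consists of the vectors supported on these particles, and $\cB$ is the inclusion.
\end{Model}

\begin{Model}[Mean-field model with finitely many inputs]\label{mod:mf}
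Let $E=L^2(0,1;\R^d)$ and $X=L^\infty(0,1;\R^d)$. Define $\Psi$ and $\nabla\Pot$ as above, with the averages over $j$ replaced by integrals over the label in $(0,1)$. Let $\cB\colon\R^m\to X$ satisfy $\cB^*\cB=I$. Functions that are constant on $N$ intervals of equal length represent $N$-particle states.
\end{Model}

Both models satisfy Assumption \ref{ass}. We fix a target $\Xeq\in X$ that is \textit{admissible}, meaning that $\nabla\Pot(\Xeq)=\cB\hat u$ for some $\hat u\in U$. We write
\[
e\coloneqq x-\Xeq,\qquad \Psi_*\coloneqq\Psi(\Xeq),\qquad K\coloneqq\nabla^2\Pot(\Xeq).
\]

\begin{Prob}[Local set-point stabilization at a given rate]\label{task}
Given $\alpha>0$, find a feedback such that $\norm{(e(t),v(t))}\le C\mathrm e^{-\alpha t}\norm{(e(0),v(0))}$ for all initial states close to $(\Xeq,0)$.
\end{Prob}

In general, the task cannot be solved globally. In Model \ref{mod:leaders} with smooth data, two followers with the same initial state remain together for every input. The natural benchmark for the local task is given by the Hautus test.

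\begin{Def}\label{def:alpha0}
The \emph{state feedback rate} $\alpha_0\in(-\infty,\infty]$ is the supremum of all $\alpha$ such that the complexified map
\[
X\times U\to X,\qquad (w,u)\mapsto(s^2+s\Psi_*+K)w+\cB u
\]
is surjective whenever $\re s>-\alpha$.
\end{Def}

If $X$ is finite-dimensional, symmetry shows that surjectivity fails exactly when
\begin{equation}\label{eq:hidden}
(s^2+s\Psi_*+K)w=0,\qquad \cB^*w=0
\end{equation}
has a complex solution $w\ne0$. We call such an $s$ a \textit{hidden mode}. In this case $-\alpha_0$ is the largest real part of a hidden mode, and $\alpha_0=\infty$ if the linearization is controllable. By pole placement, $\alpha_0$ is the supremum of the decay rates obtainable by linear state feedback \cite{Sontag}.

\section{Scheduled IRHC and its stability properties}\label{sec:IRHC}

\subsection{Description of the algorithm}

The system \eqref{eq:sys} is discretized by the semi-explicit Euler scheme
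\[
v^{l+1}=v^l-\dt\big(\Psi(x^l)v^l+\nabla\Pot(x^l)-\cB u^l\big),\qquad x^{l+1}=x^l+\dt\,v^{l+1}.
\]
For a weight $c>0$, let $f^l(u^l)=\frac{\dt}{2}\big(\norm{v^{l+1}}_E^2+c\norm{e^{l+1}}_E^2\big)$. IRHC applies the input $u^l=\hat u-\rho\nabla f^l(\hat u)$ with a gradient step size $\rho>0$. As computed in \cite[Corollary 4.6]{HJT1}, this gives
\begin{equation}\label{eq:IRHC}
\begin{aligned}
v^{l+1}&=v^l-\dt\,(I-\eta P)\big(\Psi(x^l)v^l+\nabla\Pot(x^l)-\nabla\Pot(\Xeq)\big)-\dt\,P(c_1v^l+c_3e^l),\\
e^{l+1}&=e^l+\dt\,v^{l+1},
\end{aligned}
\end{equation}
where
\[
c_1=\rho(\dt)^2\big(1+c(\dt)^2\big),\qquad c_3=c\rho(\dt)^3,\qquad \eta=\dt\,c_1 .
\]
The coefficient $\eta$ is called $c_2$ in \cite{HJT1}. For $\eta<1$, the iteration discretizes a port-Hamiltonian system, and we call this the \textit{port-Hamiltonian range}. If $\dt<c_1/c_3$, any positive gains $c_1,c_3$ are realized by
\begin{equation}\label{eq:inverse}
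\rho=\frac{c_1-\dt\,c_3}{(\dt)^2},\qquad c=\frac{c_3}{\dt\,(c_1-\dt\,c_3)} .
\end{equation}

\begin{Def}
A \emph{schedule} is a pair $c_1(t),c_3(t)$ of positive, piecewise constant functions with a common period $\tau>0$. Let $\Phi(t)$ be the transition operator on $X\times X$ of
\begin{equation}\label{eq:lin}
\ddot e+(\Psi_*+c_1(t)P)\dot e+(K+c_3(t)P)e=0 .
\end{equation}
The \emph{spectral decay rate} of the schedule is $\alpha(c_1,c_3)\coloneqq-\tau^{-1}\ln r(\Phi(\tau))$, where $r$ denotes the spectral radius. \emph{Scheduled IRHC} uses in step $l$ the parameters \eqref{eq:inverse} at the time $t_l\coloneqq(l\bmod\lfloor\tau/\dt\rfloor)\,\dt$.
\end{Def}

Equation \eqref{eq:lin} is the linearized closed loop of the IDA-PBC controller in \cite{HJT2}. It is also the limit of the linearized IRHC iteration as $\dt\to0$. For a fixed schedule we have $\eta=O(\dt)$, so all steps lie in the port-Hamiltonian range when $\dt$ is small. The next lemma transfers rates from \eqref{eq:lin} to the nonlinear algorithm. Its proof is given in Appendix \ref{app:transfer}.

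\begin{Lemma}\label{lem:transfer}
Let a schedule satisfy $\alpha(c_1,c_3)>\alpha>0$. Then there are $h,\delta,C>0$ such that scheduled IRHC with $0<\dt\le h$ and $\norm{(e^0,v^0)}\le\delta$ satisfies
\begin{equation}\label{eq:decay}
\norm{(e^l,v^l)}\le C\mathrm e^{-\alpha l\dt}\norm{(e^0,v^0)},\qquad l\ge0 .
\end{equation}
The same schedule and constants work for every admissible pair of a target and a control operator within distance $\delta$ of $(\Xeq,\cB)$ in $X\times\Lin(U;X)$.
\end{Lemma}

\subsection{Constant and periodic step sizes}

We begin with the obstruction for constant parameters.

\begin{Prop}\label{prop:constant}
Let $\dim X<\infty$, and suppose that $\langle w,Kw\rangle<0$ for some $w\in X$ with $\cB^*w=0$. Then, for all constant $\dt,c,\rho>0$ with $\eta<1$, the linearization of \eqref{eq:IRHC} has a real eigenvalue larger than one.
\end{Prop}

\begin{proof}
Put $T=I-\eta P$. The sequence $e^l=\lambda^ly$, $v^l=(e^l-e^{l-1})/\dt$ solves the linearized iteration if and only if $y$ lies in the kernel of the symmetric operator
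\[
M(\lambda)=(\lambda-1)T^{-1}-(1-\lambda^{-1})(I-\dt\,\Psi_*)+(\dt)^2(K+c_3T^{-1}P).
\]
We have $\langle w,M(1)w\rangle<0$, whereas $M(\lambda)$ is positive definite for large $\lambda$. Hence $M(\lambda)$ is singular for some $\lambda>1$.
\end{proof}

If the ratio $\theta=c_1/c_3$ is constant, then so is the weight $c$ in \eqref{eq:inverse}, and only the gradient step size varies. Our main result states that this is enough.

\begin{theorem}[Periodic step sizes match state feedback]\label{thm:main}
Let Assumption \ref{ass} hold and let $\Xeq$ be admissible.
\begin{enumerate}
\item[\textup{(i)}] No constant or piecewise continuous periodic bounded linear state feedback gives the linearization of \eqref{eq:sys} a spectral decay rate larger than $\alpha_0$.
\item[\textup{(ii)}] Let $0<\alpha<\alpha_0$ and $\tau_0>0$. For every sufficiently small $\theta>0$, there is a positive, piecewise constant function $k$ with period at most $\tau_0$ such that $\alpha(\theta k,k)>\alpha$. Consequently, there are $h,\delta,C>0$ such that IRHC with the fixed weight and the periodic step sizes
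\[
c=\frac1{\dt\,(\theta-\dt)},\qquad \rho^l=\frac{\theta-\dt}{(\dt)^2}\,k(t_l)
\]
satisfies \eqref{eq:decay} whenever $0<\dt\le h$ and $\norm{(e^0,v^0)}\le\delta$.
\end{enumerate}
\end{theorem}

In particular, every target that some $C^1$ state feedback stabilizes locally exponentially is stabilized by IRHC with periodic step sizes. The number of unstable directions may exceed the number of inputs by any amount. The last statement of Lemma \ref{lem:transfer} yields the following consequence.

\begin{Cor}[Uniformity in the number of particles]\label{cor:uniform}
Consider Model \ref{mod:mf} and let $0<\alpha<\alpha_0$. Suppose that admissible $N$-particle targets and control operators, viewed as step functions, converge to $\Xeq$ and $\cB$ in the supremum norm. Then one step size schedule and one set of constants $h,\delta,C$ give \eqref{eq:decay} for the mean-field system and for all sufficiently large $N$, in the maximum norm over the particles.
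\end{Cor}

The symmetry in Assumption \ref{ass} cannot be dropped. The system $\ddot q_1=u_1$, $\ddot w=w+q_1$, $\ddot q_2=w+u_2$ is controllable, and it is observable from $q=(q_1,q_2)$. Yet for every scalar schedule $u=-c_1(t)\dot q-c_3(t)q$, it has a solution with $q_1=0$ and $w=\mathrm e^t$.

\subsection{The optimal rate for a constant damping gain}

We now keep $c_1=\gamma$, and hence $\eta=\gamma\dt$, constant and schedule $c_3$. By \eqref{eq:inverse}, the weight $c$ then varies as well. Let $\dim X<\infty$ and consider the transfer function
\[
G(s)\coloneqq\cB^*(s^2+s\Psi_*+K)^{-1}\cB .
\]
It is symmetric for real $s$. Therefore $U$ is an orthogonal sum of minimal nonzero subspaces $U_j$ that are invariant under all these operators. Let $n_j$ be the order of a minimal realization of $G_j\coloneqq G|_{U_j}$. Let $-d_j$ be the trace of its state matrix, that is, the sum of the poles of $G_j$.

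\begin{theorem}[Optimal rate for constant damping]\label{thm:trace}
Let Assumption \ref{ass} hold with $\dim X<\infty$, and let $\gamma>0$. Then
\begin{equation}\label{eq:trace}
\alpha_*(\gamma)\coloneqq\sup_{c_3}\alpha(\gamma,c_3)=\min\Big\{\alpha_0,\ \min_j\frac{d_j+\gamma\dim U_j}{n_j}\Big\}.
\end{equation}
The supremum is unchanged if the period is restricted to be at most a given $\tau_0>0$. If there are no hidden modes and $U=U_1$, then
\begin{equation}\label{eq:trace2}
\alpha_*(\gamma)=\frac{\tr\Psi_*+\gamma\dim U}{2\dim X}.
\end{equation}
\end{theorem}

By Lemma \ref{lem:transfer}, the nonlinear algorithm achieves every positive rate below $\alpha_*(\gamma)$ for small time steps. The upper bounds in both theorems refer to the continuous-time linearization. For the center of mass system of \cite{HJT2} with $B_0=I$, formula \eqref{eq:trace} gives $\gamma/2$, which is the rate found there for underdamped modes.

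In Model \ref{mod:leaders}, the linearization is determined by the numbers $\psi_{ij}$ and the symmetric matrices $H_{ij}$ obtained by evaluating $\psi(|\cdot|)$ and $\nabla^2\mathcal V$ at $x_{\mathrm{des},i}-x_{\mathrm{des},j}$.

\begin{Cor}\label{cor:generic}
Consider Model \ref{mod:leaders} with $N\ge3$ and $1\le N_0<N$. For all data $(\psi_{ij},H_{ij})_{i<j}$ outside a proper algebraic subset and all $\gamma>0$,
\[
\alpha_*(\gamma)=\frac1{2N^2}\sum_{i\ne j}\psi_{ij}+\frac{\gamma N_0}{2N}.
\]
\end{Cor}

The proof is given in Appendix \ref{app:generic}. The potential does not enter this rate. If $\psi\ge\underline\psi>0$, the rate exceeds $\underline\psi/3$ for every $N$, even with one leader. Here, in contrast to Corollary \ref{cor:uniform}, the schedule and the constants in \eqref{eq:decay} depend on $N$. If the target distances are distinct and nonzero, all data with $\psi_{ij}\ge0$ arise from a model in which the target is admissible. Radial potentials can be exceptional: for $d\ge2$, a rotation about a single leader gives the hidden mode $s=0$.

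\section{Construction of the schedules}\label{sec:proofs}

The construction has three steps. Short pulses of the position gain rescale the actuated coordinates. This amplifies their coupling to the other particles, so that the coupling can be used in arbitrarily short time and with either sign. Finally, the actuated coordinates store the slow components of the state and feed them back.

\subsection{A normal form}

Fix $\gamma\ge0$ and put $D=\Psi_*+\gamma P$. Write $e=\cB q+w$ with $q\in U$ and $w\in X_0\coloneqq X\cap\ker\cB^*$. Denote the corresponding blocks of $D$ and $K$ by $D_{ij}$ and $K_{ij}$. We introduce
\[
\Gamma\coloneqq\tfrac12D_{11},\qquad p\coloneqq\dot q+\Gamma q,\qquad \xi\coloneqq(w,\dot w+D_{21}q)\in\Xi\coloneqq X_0\times X_0 .
\]
For $c_1=\gamma+\gamma'$ and $c_3=k$, equation \eqref{eq:lin} becomes
\begin{equation}\label{eq:normal}
\begin{aligned}
\dot q&=p-\Gamma q,\\
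\dot p&=-\Gamma p+S_0q+b^\sharp\xi-kq-\gamma'(p-\Gamma q),\\
\dot\xi&=Z\xi+bq .
\end{aligned}
\end{equation}
Here $S_0=\Gamma^2-K_{11}+D_{12}D_{21}$ is symmetric, and
\[
Z=\begin{pmatrix}0&I\\-K_{22}&-D_{22}\end{pmatrix},\qquad
b=\begin{pmatrix}-D_{21}\\D_{22}D_{21}-K_{21}\end{pmatrix},\qquad
b^\sharp\xi=-K_{12}\xi_1-D_{12}\xi_2 .
\]
The symmetry of the interactions is expressed by the bounded symmetric form
\[
Q(\xi,\xi')\coloneqq\langle D_{22}\xi_1,\xi_1'\rangle+\langle\xi_1,\xi_2'\rangle+\langle\xi_2,\xi_1'\rangle .
\]
If $Q(\xi,\cdot)=0$, then $\xi=0$. Moreover, $Q(Z\xi,\xi')=\langle\xi_2,\xi_2'\rangle-\langle K_{22}\xi_1,\xi_1'\rangle$, so $Z$ is symmetric for $Q$. For a linear map $\beta\colon U\to\Xi$, we define $\beta^\sharp\colon\Xi\to U$ by $\langle\beta^\sharp\xi,u\rangle=Q(\xi,\beta u)$. For $\beta=b$, this agrees with the formula above.

For $S\in\Lin(U)$, a sign $\sigma\in\{+,-\}$ and $\mu\ne0$, we define operators on $U\times U\times\Xi$ by
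\begin{align*}
J_+(S)(q,p,\xi)&=(Sp,0,0), & Y_\sigma(\beta)(q,p,\xi)&=(0,\sigma\beta^\sharp\xi,\beta q),\\
J_-(S)(q,p,\xi)&=(0,Sq,0), & \Lambda_\mu(q,p,\xi)&=(\mu q,\mu^{-1}p,\xi).
\end{align*}
We also set $\Pi=\diag(I,I,0)$ and $A_\circ=\diag(-\Gamma,-\Gamma,Z)$. For $\gamma'=0$, the generator of \eqref{eq:normal} is $A-kJ_-(I)$ with $A=A_\circ+J_+(I)+J_-(S_0)+Y_+(b)$. Note that
\begin{equation}\label{eq:conj}
\Lambda_\mu A\Lambda_\mu^{-1}=A_\circ+\mu^2J_+(I)+\mu^{-2}J_-(S_0)+\mu^{-1}Y_+(b).
\end{equation}

\begin{Lemma}[Short pulses]\label{lem:pulses}
The following limits of transition operators of \eqref{eq:normal} hold in operator norm as $\omega\to\infty$.
\begin{enumerate}
\item[\textup{(i)}] Let $\gamma'=0$ and $\kappa>0$. Apply $k=\omega^2$ for the time $\pi/(2\omega)$ and then $k=\kappa^2\omega^2$ for the time $\pi/(2\kappa\omega)$. The limit is $\Lambda_{-1/\kappa}$.
\item[\textup{(ii)}] Let $0<\zeta<2$ and $\nu=(1-\zeta^2/4)^{1/2}$. Apply $k=\omega^2$ and $\gamma'=\zeta\omega$ for the time $2\pi/(\nu\omega)$. The limit is $\exp\big(\pi\zeta(-\nu^{-1}\Pi+\nu^{-3}J_-(\Gamma))\big)$.
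\end{enumerate}
\end{Lemma}

\begin{proof}
Put $\varepsilon=1/\omega$ and $\tilde p=\varepsilon p$. For $k=\kappa^2\omega^2$ and $\gamma'=\zeta\omega$, the equations in the time variable $\omega t$ read
\begin{align*}
q'&=\tilde p-\varepsilon\Gamma q,\\
\tilde p'&=-\kappa^2q-\zeta\tilde p-\varepsilon\Gamma\tilde p+\varepsilon\zeta\Gamma q+\varepsilon^2(S_0q+b^\sharp\xi),\\
\xi'&=\varepsilon(Z\xi+bq).
\end{align*}
They are considered on an interval of fixed length. Omitting the terms with $\varepsilon^2$ changes the transition operator by $O(\varepsilon^2)$ in these variables, and thus by $O(\varepsilon)$ in the variables $(q,p,\xi)$. After this omission, the equations for $(q,\tilde p)$ do not involve $\xi$, and $\xi$ changes by $O(\varepsilon)$.

In case (i) we have $\zeta=0$, and the terms $-\varepsilon\Gamma$ commute with the oscillation. Up to a common factor $I+O(\varepsilon)$ on $q$ and $\tilde p$, the two quarter periods act as
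\[
(q,\tilde p)\mapsto(\tilde p,-q)\mapsto(-q/\kappa,-\kappa\tilde p).
\]

In case (ii) we have $\kappa=1$. Restrict to the eigenspace of $\Gamma$ for an eigenvalue $g$, and put $\nu_\varepsilon=(\nu^2-\varepsilon\zeta g)^{1/2}$ and $\vartheta=2\pi/\nu$. The transition matrix for $(q,\tilde p)$ is
\[
\mathrm e^{-(\zeta/2+\varepsilon g)\vartheta}\left(\cos(\nu_\varepsilon\vartheta)I+\frac{\sin(\nu_\varepsilon\vartheta)}{\nu_\varepsilon}\begin{pmatrix}\zeta/2&1\\-1+\varepsilon\zeta g&-\zeta/2\end{pmatrix}\right),
\]
and $\sin(\nu_\varepsilon\vartheta)=-\pi\varepsilon\zeta g/\nu^2+O(\varepsilon^2)$. Returning to $(q,p)$ multiplies the lower left entry by $\varepsilon^{-1}$ and the upper right entry by $\varepsilon$. The limit is therefore $(q,p)\mapsto\mathrm e^{-\pi\zeta/\nu}(q,\,p+\pi\zeta\nu^{-3}\Gamma q)$.
\end{proof}

\subsection{Operations that take arbitrarily little time}

We multiply pairs of a time $t\ge0$ and an operator $M$ on $U\times U\times\Xi$ by $(t,M)(t',M')=(t+t',MM')$. Let $\cS$ be a closed semigroup of such pairs with
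\begin{equation}\label{eq:contains}
\big(t,\mathrm e^{t(A-kJ_-(I))}\big)\in\cS\qquad\text{for all }t\ge0,\ k>0 .
\end{equation}
We call $M$ \textit{fast} if $(0,M)\in\cS$, and we define
\[
\cA\coloneqq\{Y\mid(t,\mathrm e^{tY})\in\cS\text{ for all }t\ge0\},\qquad
\fw\coloneqq\{Y\mid\mathrm e^{aY}\text{ is fast for all }a\ge0\}.
\]
Finally, we put $\fl\coloneqq\fw\cap(-\fw)$. By the Lie--Trotter formula, the pairs $(t,Y)$ with $(at,\mathrm e^{aY})\in\cS$ for all $a\ge0$ form a closed convex cone. This gives the first of the following standard rules.
\begin{enumerate}
\item[(R1)] $\cA$ is closed, $\fw$ is a closed convex cone, and $\cA+\fw\subseteq\cA$. If $Y_i\in\cA$, $a_i\downarrow0$ and $a_iY_i\to Y$, then $Y\in\fw$. If the sum of two elements of $\fw$ lies in $\fl$, then both lie in $\fl$.
\item[(R2)] If $M$ and $M^{-1}$ are fast, conjugation by $M$ preserves $\cA$, $\fw$ and $\fl$. Differentiating $\mathrm e^{aY}Y'\mathrm e^{-aY}$ at $a=0$ then shows that the closed subspace $\fl$ is a Lie algebra.
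\item[(R3)] If $Y\in\fw$ is the direct sum of a skew-symmetric operator on $U\times U$ and zero on $\Xi$, then $Y\in\fl$. Indeed, $\dim U<\infty$ implies $\mathrm e^{a_iY}\to I$ for some $a_i\to\infty$, and so $\mathrm e^{-aY}=\lim\mathrm e^{(a_i-a)Y}$ is fast.
\end{enumerate}

\begin{Lemma}\label{lem:saturation}
Every closed semigroup with \eqref{eq:contains} has the following properties.
\begin{enumerate}
\item[\textup{(i)}] All $\Lambda_\mu$ are fast, and $J_\pm(I)\in\fl$.
\item[\textup{(ii)}] If $S$ is symmetric and $J_-(S)\in\fw$, then $J_-(S)\in\fl$.
\item[\textup{(iii)}] We have $A_\circ\in\cA$ and $J_-(S_0),Y_+(b)\in\fl$.
\item[\textup{(iv)}] If $Y_\sigma(\beta)\in\fl$, then $[A_\circ,Y_\sigma(\beta)]=Y_{-\sigma}(Z\beta+\beta\Gamma)\in\fl$.
\item[\textup{(v)}] Let $\mathfrak i$ be the Lie algebra generated by $\ad_A^iJ_-(I)$, $i\ge0$. Then $A+\mathfrak i\subseteq\cA$.
\end{enumerate}
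\end{Lemma}

\begin{proof}
(i) By Lemma \ref{lem:pulses}(i), $\Lambda_\mu$ is fast for $\mu<0$. Products give all $\mu\ne0$. Letting $k\to0$ and $k\to\infty$ in \eqref{eq:contains}, we obtain $A\in\cA$ and $-J_-(I)\in\fw$ from (R1). By (R2), the operator \eqref{eq:conj} lies in $\cA$. The limits $\mu\to\infty$ and $\mu\to0$ now give $J_+(I),J_-(S_0)\in\fw$. By (R3), $J_+(I)-J_-(I)\in\fl$, so both summands lie in $\fl$.

(ii) By (i), the rotation $(q,p,\xi)\mapsto(p,-q,\xi)$ and its inverse are fast. It conjugates $J_-(S)$ into $-J_+(S)$, which therefore lies in $\fw$. The sum $J_-(S)-J_+(S)$ is skew-symmetric, so (R3) and (R1) apply.

(iii) By (ii), $J_-(S_0)\in\fl$. We may thus remove the two middle terms of \eqref{eq:conj} and obtain $A_\circ+\mu^{-1}Y_+(b)\in\cA$ for all $\mu\ne0$. Now let $\mu\to\infty$, and let $\mu\to0$ from both sides.

(iv) Put $Y=Y_\sigma(\beta)$, $\tilde\beta=Z\beta+\beta\Gamma$ and $\tilde Y=Y_{-\sigma}(\tilde\beta)$. Since $\tilde\beta^\sharp=\beta^\sharp Z+\Gamma\beta^\sharp$, multiplication gives
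\[
[A_\circ,Y]=\tilde Y,\qquad[\tilde Y,Y]=J_-(S),\qquad[J_-(S),Y]=0,
\]
where $S=-\sigma(\beta^\sharp\tilde\beta+\tilde\beta^\sharp\beta)$ is symmetric. Hence (R2) yields
\[
\mathrm e^{-aY}A_\circ\mathrm e^{aY}=A_\circ+a\tilde Y+\tfrac12a^2J_-(S)\in\cA,\qquad a\in\R .
\]
By (R1) and (ii), $J_-(S)\in\fl$. Removing the quadratic term and letting $a\to\pm\infty$ shows that $\tilde Y\in\fl$.

(v) Let $Y=J_-(S)\in\fl$, where $S$ need not be symmetric. Then $[A_\circ,Y]=J_-(S\Gamma-\Gamma S)$ commutes with $Y$. Thus $A_\circ+a[A_\circ,Y]\in\cA$ for all $a\in\R$, and $[A_\circ,Y]\in\fl$. Together with (iv), this shows that $\fl$ contains the Lie algebra $\mathfrak h$ generated by
\[
J_\pm(I),\qquad\ad_{A_\circ}^iJ_-(S_0),\qquad\ad_{A_\circ}^iY_+(b),\qquad i\ge0 .
\]
Since $A_\circ$ commutes with $J_\pm(I)$, the algebra $\mathfrak h$ is invariant under $\ad_{A_\circ}$. It contains $A-A_\circ$ and is therefore invariant under $\ad_A$. Hence $\mathfrak i\subseteq\mathfrak h\subseteq\fl$, and (R1) completes the proof.
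\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

We write the open-loop linearization in the original coordinates $z=(e,v)$ as $\dot z=\mathsf Az+\mathsf Bu$, where
\[
\mathsf A=\begin{pmatrix}0&I\\-K&-\Psi_*\end{pmatrix},\qquad\mathsf B=\begin{pmatrix}0\\\cB\end{pmatrix}.
\]
Eliminating $v$ shows that the map in Definition \ref{def:alpha0} is surjective if and only if $(z,u)\mapsto(s-\mathsf A)z-\mathsf Bu$ is surjective.

\begin{proof}[Proof of \textup{(i)}]
Suppose that $u=F(t)z$ is $\tau$-periodic and has spectral decay rate $\alpha$. Let $\re s>-\alpha$. Then the transition operator of $\mathsf A+\mathsf BF(t)-s$ over one period has spectral radius less than one. For every constant $f$, the equation $\dot z=(\mathsf A+\mathsf BF(t)-s)z+f$ therefore has a $\tau$-periodic solution. Averaging over a period gives $f=(s-\mathsf A)\bar z-\mathsf B\bar u$, where $\bar z$ and $\bar u$ are the means of $z$ and $Fz$. Thus $\alpha\le\alpha_0$.
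\end{proof}

\begin{proof}[Proof of \textup{(ii)}]
We use the normal form with $\gamma=0$. Let $\mathcal R_\theta$ be the set of all pairs $(t,\Phi(t))$ obtained with $c_1=\theta k$ and $c_3=k$, where $k$ is positive and piecewise constant. Let $\cS$ consist of the pairs whose distance from $\mathcal R_\theta$ tends to zero as $\theta\to0$. This set is closed, it is a semigroup by concatenation of controls, and it satisfies \eqref{eq:contains}.

\medskip\noindent\textit{Step 1: Erasing the actuated coordinates.}
Choose $\omega=\zeta/\theta$ in Lemma \ref{lem:pulses}(ii), so that $\gamma'=\theta k$. The limit in that lemma is then fast. Taking its power $\lfloor a/(\pi\zeta)\rfloor$ and letting $\zeta\to0$ shows that $-\Pi+J_-(\Gamma)\in\fw$. Conjugation by $\Lambda_\mu$ gives $-\Pi+\mu^{-2}J_-(\Gamma)\in\fw$. Since $\fw$ is a closed cone, Lemma \ref{lem:saturation}(ii) implies
\[
-\Pi\in\fw,\qquad J_-(\Gamma)\in\fl .
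\]
Consequently, the following three maps are fast:
\[
\mathrm{clear}(q,p,\xi)=(0,0,\xi),\qquad
\mathrm{erase}(q,p,\xi)=(q,0,\xi),\qquad
\mathrm{move}(q,p,\xi)=(p,0,\xi).
\]
The first is the limit of $\mathrm e^{-a\Pi}$ as $a\to\infty$. The second is the limit of $\Lambda_\mu\mathrm e^{-(\ln\mu)\Pi}$ as $\mu\to\infty$. The third is a rotation followed by the second.

\medskip\noindent\textit{Step 2: Available couplings.}
Let $\mathcal B_\sigma$ be the vector space of all $\beta$ with $Y_\sigma(\beta)\in\fl$, and let $\mathcal B=\mathcal B_++\mathcal B_-$. The Lie algebra $\fl$ contains $[J_+(I),J_-(\Gamma)]=\diag(\Gamma,-\Gamma,0)$, and
\[
[Y_\sigma(\beta),\diag(\Gamma,-\Gamma,0)]=Y_\sigma(\beta\Gamma).
\]
Thus $\mathcal B$ is invariant under $\beta\mapsto\beta\Gamma$. By Lemma \ref{lem:saturation}(iv), it is also invariant under $\beta\mapsto Z\beta$. Hence $\mathcal B$ contains $f(Z)b$ for every real polynomial $f$. For $\beta\in\mathcal B_\sigma$, we have the fast map
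\begin{equation}\label{eq:kick}
\mathrm e^{Y_\sigma(\beta)}(q,p,\xi)=\big(q,\ p+\sigma\beta^\sharp(\xi+\tfrac12\beta q),\ \xi+\beta q\big).
\end{equation}

\medskip\noindent\textit{Step 3: The actuated coordinates as a memory.}
Let $\mathcal T$ be the closed semigroup of all $M\in\Lin(\Xi)$ for which $\diag(0,0,M)$ is fast. Take $\beta_i\in\mathcal B_{\sigma_i}$ for $i=1,\dots,4$, put $Y_i=Y_{\sigma_i}(\beta_i)$, and let $a\in\R$. We apply the following fast maps in the stated order.
\begin{enumerate}
\item Apply $\mathrm{clear}$, $\mathrm e^{\sigma_4Y_4}$ and $\mathrm{move}$. The state becomes $(q,0,\xi)$ with $q=\beta_4^\sharp\xi$.
\item Apply $\mathrm e^{-Y_2}$, $\mathrm e^{-Y_3}$ and $\mathrm{erase}$. The state becomes $(q,0,\xi-\beta_2q-\beta_3q)$.
\item Apply $\mathrm e^{Y_2}$ and $\mathrm e^{Y_3}$. By \eqref{eq:kick}, the state becomes $(q,p,\xi)$ with
\[
p=\sigma_2\beta_2^\sharp\big(\xi-\beta_3q-\tfrac12\beta_2q\big)+\sigma_3\beta_3^\sharp\big(\xi-\tfrac12\beta_3q\big).
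\]
\item Apply $\mathrm{move}$, $\mathrm e^{aY_1}$ and $\mathrm{clear}$. The state becomes $(0,0,\xi+a\beta_1p)$.
\end{enumerate}
Write $\beta_1p=M(\beta_2,\beta_3)\xi$. We have shown that $I+aM(\beta_2,\beta_3)\in\mathcal T$ for all $a\in\R$. Let $\mathcal J$ be the closed linear span of these operators $M$, over all choices of the $\beta_i$ and $\sigma_i$. The product formula
\[
\exp\Big(\sum_ia_iM_i\Big)=\lim_{n\to\infty}\Big(\prod_i\big(I+a_iM_i/n\big)\Big)^n
\]
shows that $\mathrm e^M\in\mathcal T$ for every $M\in\mathcal J$. Moreover,
\[
M(\beta_2,\beta_3)-M(\beta_2,0)-M(0,\beta_3)=-\sigma_2\,\beta_1\beta_2^\sharp\beta_3\beta_4^\sharp .
\]
By multilinearity and continuity, it follows that
\begin{equation}\label{eq:quartic}
\beta_1\beta_2^\sharp\beta_3\beta_4^\sharp\in\mathcal J\qquad\text{for all }\beta_1,\dots,\beta_4\in\overline{\mathcal B}.
\end{equation}

\medskip\noindent\textit{Step 4: The slow modes.}
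Let $\re s>-\alpha_0$. The input enters only the second equation of \eqref{eq:normal}. The surjectivity of $(z,u)\mapsto(s-\mathsf A)z-\mathsf Bu$ therefore implies that
\begin{equation}\label{eq:onto}
(\xi,q)\mapsto(s-Z)\xi-bq\quad\text{is surjective.}
\end{equation}
Hence the range of $s-Z$ has finite codimension, and $s-Z$ is semi-Fredholm. The half-plane $\re s>-\alpha_0$ is connected and meets the resolvent set of the bounded operator $Z$. It follows that the spectrum of $Z$ in this half-plane consists of isolated eigenvalues of finite algebraic multiplicity \cite[Section IV.5]{Kato}.

Let $P_u$ be the spectral projection for the finitely many eigenvalues with $\re s\ge-\alpha$. Its range $\Xi_u$ has finite dimension $n$. The rest of the spectrum is a compact subset of $\{\re s<-\alpha\}$. We enclose it in a closed rectangle within that half-plane, and we enclose the selected eigenvalues in small closed discs, all these sets being disjoint. Their union has connected complement. By Runge's theorem and complex conjugation, $P_u$ is a norm limit of real polynomials in $Z$.

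This has two consequences. First, $b_i\coloneqq Z^iP_ub$ lies in $\overline{\mathcal B}$ for all $i$. Second, $P_u$ is symmetric for $Q$. Thus $\Xi_u$ and $\ker P_u$ are $Q$-orthogonal, and $Q$ is nondegenerate on $\Xi_u$. Consider
\[
W\coloneqq\sum_{i=0}^{n-1}b_ib_i^\sharp .
\]
This operator vanishes on $\ker P_u$ and maps into $\Xi_u$. In a basis of $\Xi_u$, its restriction is $\big(\sum_ib_ib_i^\top\big)Q_u$, where the Gram matrix $Q_u$ of $Q$ is symmetric and invertible. Applying $P_u$ to \eqref{eq:onto} shows that $(Z|_{\Xi_u},P_ub)$ is controllable, so $\sum_ib_ib_i^\top$ is positive definite. Hence $W|_{\Xi_u}$ is similar to an invertible symmetric matrix, and
\[
\mathrm e^{-aW^2}\to I-P_u\qquad\text{as }a\to\infty .
\]
By \eqref{eq:quartic}, $W^2\in\mathcal J$. Therefore $I-P_u\in\mathcal T$.

\medskip\noindent\textit{Step 5: Conclusion.}
Put $\tau=\tau_0/2$. Since $A_\circ\in\cA$, we have $(\tau,M_*)\in\cS$ for
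\[
M_*=\diag\big(0,0,\mathrm e^{\tau Z}(I-P_u)\big),\qquad r(M_*)<\mathrm e^{-\alpha\tau}.
\]
By the definition of $\cS$, there are pairs $(\tau_\theta,\Phi_\theta)\in\mathcal R_\theta$ that converge to $(\tau,M_*)$ as $\theta\to0$. The spectral radius is upper semicontinuous. For all small $\theta$, we thus have $0<\tau_\theta\le\tau_0$ and $r(\Phi_\theta)<\mathrm e^{-\alpha\tau_\theta}$. Periodic extension of the corresponding control gives $\alpha(\theta k,k)>\alpha$. The statement about IRHC follows from \eqref{eq:inverse} and Lemma \ref{lem:transfer}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:trace}}

We use the classical fact that a completely reducible Lie algebra of real matrices is the direct sum of its center and its derived algebra \cite[Chapter III, Theorem 10]{Jacobson}.

\begin{proof}
Put $\mathsf C=(\cB^*,0)$, so that $G(s)=\mathsf C(s-\mathsf A)^{-1}\mathsf B$. In the original coordinates, the operators of the normal form are
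\[
A=(I-\gamma\mathsf{BC})\mathsf A,\qquad J_-(I)=\mathsf{BC}.
\]
Let $R$ be the reachable subspace and $O$ the unobservable subspace of $(\mathsf A,\mathsf B,\mathsf C)$. Both operators are block triangular with respect to $R\cap O\subseteq R\subseteq X\times X$. On the first and last diagonal blocks, $\mathsf{BC}$ vanishes and $A$ agrees with $\mathsf A$. The eigenvalues of these two blocks are exactly the hidden modes, because \eqref{eq:hidden} describes both the uncontrollable and the unobservable eigenvalues.

The middle block is a minimal realization of $G$. By uniqueness of minimal realizations \cite{Sontag}, it is similar to the direct sum of minimal realizations $(\mathsf A_j,\mathsf B_j,\mathsf C_j)$ of the $G_j$. Since $G(s)=s^{-2}I+O(s^{-3})$, we have $\mathsf C_j\mathsf B_j=0$ and $\mathsf C_j\mathsf A_j\mathsf B_j=I$. On the $j$th summand, the generator $A-k\mathsf{BC}$ therefore has trace $-(d_j+\gamma\dim U_j)$ for every $k$. By Liouville's formula, $\Phi(\tau)$ has an eigenvalue of modulus at least $\exp(-\tau(d_j+\gamma\dim U_j)/n_j)$. Together with the hidden modes, this proves the upper bound in \eqref{eq:trace}.

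For the lower bound, we first show that each summand is irreducible under $A$ and $\mathsf{BC}$. Let $V\ne\{0\}$ be an invariant subspace of the $j$th summand. Since $\mathsf A=(I+\gamma\mathsf{BC})A$, it is also invariant under $\mathsf A_j$. By observability, $\mathsf C_jV\ne\{0\}$. From $\mathsf B_j\mathsf C_jV\subseteq V$, we obtain $G_j(s)\mathsf C_jV\subseteq\mathsf C_jV$. The minimality of $U_j$ gives $\mathsf C_jV=U_j$. Hence $V$ contains $\ran\mathsf B_j$, and by controllability $V$ is the whole summand.

Let $\mathfrak i$ be as in Lemma \ref{lem:saturation}(v). The Lie algebra $\R A+\mathfrak i$ acts completely reducibly on the middle block, and its derived algebra lies in $\mathfrak i$. By the fact quoted above, there is $Y\in\mathfrak i$ such that $A+Y$ commutes with $A$ and $\mathsf{BC}$ on the middle block. On an irreducible summand, all eigenvalues of $A+Y$ then have the same real part. Otherwise, a real spectral subspace would be a proper invariant subspace.

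Every element of $\mathfrak i$ vanishes on the two outer diagonal blocks. It also has trace zero on each summand, because $\mathfrak i$ is spanned by $\mathsf{BC}$ and commutators. The common real part on the $j$th summand is thus $-(d_j+\gamma\dim U_j)/n_j$. Consequently, the spectral decay rate of $A+Y$ equals the right-hand side of \eqref{eq:trace}.

Now let $\cS$ be the closure of the set of pairs $(t,\Phi(t))$ obtained with $c_1=\gamma$ and positive, piecewise constant $c_3$. Lemma \ref{lem:saturation}(v) gives $(\tau,\mathrm e^{\tau(A+Y)})\in\cS$ for $\tau=\tau_0/2$. The continuity of the spectral radius yields the lower bound. Finally, if there are no hidden modes and $U=U_1$, then $n_1=2\dim X$ and $d_1=\tr\Psi_*$. This gives \eqref{eq:trace2}.
\end{proof}

\section{Examples}\label{sec:examples}

\subsection{An unstable configuration with one scalar input}

Consider Model \ref{mod:mf} with $d=1$ and $\psi=1$. Divide $(0,1)$ into three equal intervals $\Omega_1,\Omega_2,\Omega_3$, on which $\Xeq$ takes the values $0,1,3$. Choose an even potential with
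\[
\mathcal V'(1)=\mathcal V'(2)=\mathcal V'(3)=0,\qquad
\mathcal V''(0)=2,\quad\mathcal V''(1)=1,\quad\mathcal V''(2)=-1,\quad\mathcal V''(3)=0 .
\]
Then $\nabla\Pot(\Xeq)=0$. The input $\cB u=\sqrt3\,u\,\mathbf 1_{\Omega_1}$ gives all particles of the first cluster the same acceleration.

On the mean-free functions supported in $\Omega_1,\Omega_2,\Omega_3$, we have $\Psi_*=1$ and $K=1,\frac23,\frac13$, respectively. These modes are unaffected by the input and decay at rate $\frac12$. On the functions that are constant on each cluster,
\[
\Psi_*=\frac13\begin{pmatrix}2&-1&-1\\-1&2&-1\\-1&-1&2\end{pmatrix},\qquad
K=\frac13\begin{pmatrix}1&-1&0\\-1&0&1\\0&1&-1\end{pmatrix}.
\]
Suppose that $w=(0,w_2,w_3)$ solves \eqref{eq:hidden}. Adding the three rows gives $s^2(w_2+w_3)=0$, and so $s(w_2+w_3)=0$. The first row then gives $w_2=0$, and the second gives $w_3=0$. Hence $\alpha_0=\frac12$.

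For $w=\mathbf 1_{\Omega_3}$, we have $\cB^*w=0$ and $\langle w,Kw\rangle=-\frac19$. Let $N$ be a multiple of three. By Proposition \ref{prop:constant}, all constant parameters in the port-Hamiltonian range leave the $N$-particle target unstable. On the other hand, the $N$-particle states form an invariant subspace of the mean-field iteration. For each $0<\alpha<\frac12$, Theorem \ref{thm:main} therefore provides one step size schedule that stabilizes the target at rate $\alpha$ for all these $N$, with the same constants.

\subsection{One leader in a large group}

Consider Model \ref{mod:leaders} with $N\ge3$, $N_0=1$, $\psi=1$ and $\mathcal V(z)=|z|^2/2$, and let all particles have the same target. Both $\Psi_*$ and $K$ equal the projection onto the mean-free vectors. The hidden modes are the roots of $s^2+s+1$, and
\[
G(s)=\Big(\frac1{Ns^2}+\frac{1-1/N}{s^2+s+1}\Big)I .
\]
Thus $\dim U_j=1$, $n_j=4$ and $d_j=1$. Theorem \ref{thm:trace} gives
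\[
\alpha_*(\gamma)=\min\Big\{\frac12,\frac{1+\gamma}4\Big\}
\]
for every $N$. For constant positive gains, the eigenvalues of \eqref{eq:lin} include the roots $s_1,\dots,s_4$ of
\[
s^2(s^2+s+1)+(c_1s+c_3)\big(s^2+(s+1)/N\big).
\]
The constant coefficient is $c_3/N$, and the coefficient of $s^2$ exceeds $c_3$. Vieta's formulas give $\sum_{i<j}(s_is_j)^{-1}>N$, so some root has modulus less than $\sqrt{6/N}$. Hence the decay rate is less than $\sqrt{6/N}$ for all constant gains. Periodic gains with $\gamma=1$ come arbitrarily close to the rate $\frac12$.

\section{Conclusion}

For symmetric interactions and finitely many isometric inputs, the local limitations of instantaneous control come from keeping its parameters constant. With a periodic gradient step size, a suitable fixed cost and a small time step, it achieves every positive rate below the state feedback rate. With a constant damping gain and finitely many particles, the best that a periodic position gain can do is to distribute the damping evenly over the modes of each irreducible block.

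The schedules depend on the linearization at the target and are obtained by repeated limits. They may involve large gains and large transients, and we have not bounded the admissible time step or the region of attraction from below. It remains open which rates are attainable for a prescribed time step, and whether Theorem \ref{thm:main} extends to non-isometric control operators or infinitely many inputs.

\appendix

\section{Proof of Lemma \ref{lem:transfer}}\label{app:transfer}

\begin{proof}
Let $A(t)$ be the generator of \eqref{eq:lin} on $X\times X$. Consider an admissible target $x'$ for a control operator $\cB'$, and put $z^l=(x^l-x',v^l)$. Formula \eqref{eq:IRHC} holds for these data with $P$ replaced by $\cB'(\cB')^*$, also if $\cB'$ is not an isometry. We write it as
\[
z^{l+1}=(I+\dt\,A(t_l))z^l+\dt\,y^l .
\]
For every $\varepsilon\in(0,1)$, there is $\delta_1>0$ such that $\norm{y^l}\le\varepsilon\norm{z^l}$ whenever $\dt$, $\norm{z^l}$, $\norm{x'-\Xeq}$ and $\norm{\cB'-\cB}$ are at most $\delta_1$. This follows from the continuity of $\Psi$ and $\nabla^2\Pot$ at $\Xeq$, the mean value theorem, and the estimates $\eta=O(\dt)$ and $v^{l+1}-v^l=O(\dt\norm{z^l})$.

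By the spectral radius formula, there is $j\ge1$ with $\norm{\Phi(\tau)^j}\le\frac13\mathrm e^{-\alpha j\tau}$. Put $n=\lfloor\tau/\dt\rfloor$ and $C_1=\exp\big((1+\sup_t\norm{A(t)})j\tau\big)$. Since $A$ is piecewise constant, the product of the factors $I+\dt\,A(t_l)$ for $0\le l<jn$ converges in norm to $\Phi(\tau)^j$ as $\dt\to0$.

If $\norm{z^0}\le\delta\coloneqq\delta_1/C_1$, induction gives $\norm{z^l}\le C_1\norm{z^0}$ for $l\le jn$. By variation of constants, the remainders contribute at most $\varepsilon j\tau C_1^2\norm{z^0}$ to $z^{jn}$. Choosing first $\varepsilon$ and then $h$ small, we obtain
\[
\norm{z^{jn}}\le\mathrm e^{-\alpha j\tau}\norm{z^0}\le\mathrm e^{-\alpha jn\dt}\norm{z^0}.
\]
The parameters are $n$-periodic, so this estimate can be iterated. This proves \eqref{eq:decay} with $C=C_1\mathrm e^{\alpha j\tau}$.
\end{proof}

\section{Proof of Corollary \ref{cor:generic}}\label{app:generic}

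\begin{proof}
We have $\dim X=Nd$, $\dim U=N_0d$ and $\tr\Psi_*=\frac dN\sum_{i\ne j}\psi_{ij}$. By \eqref{eq:trace2}, it suffices that $(\mathsf A,\mathsf B)$ is controllable and that the operators $\mathsf C\mathsf A^i\mathsf B$ generate the algebra $\Lin(U)$. Both are full rank conditions on finite matrices that depend polynomially on the data. It is therefore enough to verify them at one point.

Take all $\psi_{ij}=0$, and take $H_{ij}=0$ unless $|i-j|=1$. Write $H_j=H_{j,j+1}$. Choose invertible symmetric matrices $H_1$ and $H_{N-1}$ that generate $\R^{d\times d}$. For instance, take $\diag(1,\dots,d)$ and the sum of the identity and the matrix of ones. Let all other $H_j$ equal $I$.

Let $\mathfrak A$ be the algebra generated by $I$, $K$ and $P$. It is closed under transposition. Denote by $P_j$ the projection onto the first $j$ particles, so that $P_{N_0}=P$. Suppose that $P_j\in\mathfrak A$ with $1\le j<N$. The only nonzero block of $(I-P_j)KP_j\in\mathfrak A$ is the invertible block $-H_j/N$ at position $(j+1,j)$. Polynomials in the two products of this operator with its transpose give the projections onto the particles $j$ and $j+1$. Hence $P_{j\pm1}\in\mathfrak A$.

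By induction, $\mathfrak A$ contains the projection onto each particle, and thus each block of $K$ separately. The first and last diagonal blocks are $H_1/N$ and $H_{N-1}/N$, and their inverses are polynomials in them. Consequently, $\mathfrak A$ contains an identity block at every position $(j+1,j)$, and then at every position $(i,j)$. Since $H_1$ and $H_{N-1}$ generate $\R^{d\times d}$, we conclude that $\mathfrak A=\Lin(X)$.

The span of the spaces $K^i\ran\cB$ is invariant under $\mathfrak A$, so it equals $X$. As $\Psi_*=0$, this gives controllability. Moreover, $\cB^*\mathfrak A\cB=\Lin(U)$ is generated by the operators $\cB^*K^i\cB=(-1)^i\mathsf C\mathsf A^{2i+1}\mathsf B$. Both conditions thus hold at the chosen point.
\end{proof}

\end{document}
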